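\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}

\newcommand{\cmaelcd}{\textbf{CMAEL(CD)}}
\newcommand{\ap}{\mathtt{AP}}
\newcommand{\Dk}[1]{\mathbf{D}_{#1}}
\newcommand{\Ck}[1]{\mathbf{C}_{#1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\Gamma}
\newcommand{\vp}{\varphi}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\zero}{\hat{0}}
\newcommand{\one}{\hat{1}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Limit laws for random models and pseudo-models of the full
coalitional multiagent epistemic logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Models and pseudo-models of \cmaelcd, the logic of common and distributed
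knowledge for all coalitions, satisfy the same formulae. We ask whether
\emph{typical} models and pseudo-models do. Fix $k\ge2$ agents, choose a
structure uniformly on $n$ labelled states, and consider the probability
that a given formula is true at some state. For models, we prove that it
tends to $0$ or $1$, and we characterize the limit. For pseudo-models the
limit also exists, but it agrees with the first on all formulae if and
only if $k\le3$. The zero--one law for pseudo-models fails exactly when
$k$ is odd and at least $5$; the limits are then $0$, $1/2$ and $1$. For
each fixed $k$, with an unbounded supply of atoms, deciding whether either
limit is positive is \textbf{PSpace}-complete.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a model of the multiagent epistemic logic \cmaelcd, the
indistinguishability relation of a coalition is the intersection of the
relations of its members. A \emph{pseudo-model} gives every coalition an
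equivalence relation of its own, and requires only that larger coalitions
have finer relations. Building on~\cite{FHV92}, Goranko and
Shkatov~\cite{GS09} showed that the two kinds of structure satisfy the
same formulae, and based a tableau procedure on this fact (see
also~\cite{AGS13}). Pseudo-models have since been proposed as a semantics
in their own right~\cite{GKLR23}.

The purpose of this paper is to find out whether the equivalence survives
when ``some structure'' is replaced by ``almost every finite structure''.
As far as we know, neither side of this comparison has been determined.
Zero--one laws for unimodal logics were studied by Halpern and
Kapron~\cite{HK94}, and the first-order law for a single equivalence
relation follows from the work of Compton~\cite{Com87}. For several random
partitions, the closest result is that of Pittel~\cite{Pit00} (see
also~\cite{Can01}): with high probability, the join of two has one block,
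and the meet of three is discrete while the meet of two is not. This
trivializes some of the operators, but does not determine which formulae
hold.

We first prove a zero--one law for models with any fixed number $k\ge2$ of
agents. The criterion has the form of a budget. In a countable connected
model, charge one unit for each independent cycle formed by states and
information cells. Charge each cell the fraction of valuations that occur
in it only finitely often. A formula without common knowledge is almost
surely satisfied exactly when it has a model of total cost at most one.

Pseudo-models behave differently. For $k=2$ and $k=3$ they give the same
limits as models. For $k\ge4$ we count them asymptotically and find that,
in almost all of them, there is one coalition size $j$, as close to $k/2$
as possible, such that smaller coalitions distinguish no states and larger
ones distinguish all states. In particular, no individual agent has any
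information. When $k$ is odd there are two choices of $j$, and they are
asymptotically equally likely. Thus the zero--one law holds for even $k$
and fails for odd $k\ge5$.

Several of our tools are borrowed. We generate random partitions by Stam's
urn method~\cite{Sta83}, and we close a state under its rare extensions in
the manner of Shelah and Spencer~\cite{SS88}. The enumeration adapts
Kahn's entropy approach to Dedekind's problem~\cite{Kah02}; compare its
extension to graph homomorphisms in~\cite{GT04}. Concentration on the
middle levels, with two cases in odd dimension, is familiar from
Korshunov's work on monotone Boolean functions~\cite{Kor81}. There the
dimension of the cube grows, whereas here it is fixed and the values lie
in a growing partition lattice.

Section~\ref{sec:syntax} fixes the logic and the two probabilities.
Section~\ref{sec:limit} introduces the models of cost at most one, and
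Section~\ref{sec:estimates} collects estimates on partitions. We treat
random models in Section~\ref{sec:models}, random pseudo-models in
Section~\ref{sec:pseudo}, and the computation of the limits in
Section~\ref{sec:complexity}. The Appendix contains examples.

\section{Syntax, semantics, and asymptotic probabilities}
\label{sec:syntax}

Fix a set $\Sigma$ of $k\ge2$ agents. A \emph{coalition} is a non-empty
subset of $\Sigma$. Formulae are given by
\[
\vp := p \mid \neg\vp \mid (\vp\wedge\vp) \mid \Dk{A}\vp \mid \Ck{A}\vp ,
\]
with $p$ an atom and $A$ a coalition. In subscripts we write $a$ for
$\{a\}$, $ab$ for $\{a,b\}$, and so on. A formula is \emph{C-free} if it
contains no $\Ck{A}$, and its \emph{depth} is the nesting depth of its
modal operators.

For partitions, $\pi\le\sigma$ means that $\pi$ refines $\sigma$. We write
$\zero$ for the discrete partition, $\one$ for the one-block partition,
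and $|\sigma|$ for the number of blocks of $\sigma$. The partitions of
$[n]=\{1,\dots,n\}$ form the lattice $\Pi_n$, whose size is the Bell
number $B_n$. The following notions are those of~\cite{GS09}, restated in
terms of partitions.

\begin{definition}
A \emph{pseudo-frame} on a non-empty set $S$ assigns to each coalition $A$
a partition $\pi_A$ of $S$, so that $\pi_{A'}\le\pi_A$ whenever
$A\subseteq A'$. A \emph{pseudo-CMAEM}, or pseudo-model, is a pseudo-frame
with a labeling $L$ of its states by sets of atoms. It is a
\emph{coalitional multiagent epistemic model} (CMAEM) if
$\pi_A=\bigwedge_{a\in A}\pi_a$ for every $A$.
\end{definition}

Let $\R_A$ be the equivalence relation of $\pi_A$. The formula $\Dk{A}\vp$
is true at $x$ if $\vp$ holds throughout the block of $x$ in $\pi_A$. The
formula $\Ck{A}\vp$ is true at $x$ if $\vp$ holds throughout the block of
$x$ in $\bigvee_{a\in A}\pi_a$. A structure \emph{satisfies} a formula if
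the formula is true at some state.

\begin{definition}
Let $\ap$ be a finite set containing the atoms of $\theta$. Among the
CMAEMs on $[n]$ with labels contained in $\ap$, let $\mu_n(\theta)$ be the
proportion that satisfy $\theta$. Define $\mu^*_n(\theta)$ likewise for
pseudo-CMAEMs. Their limits, when they exist, are $\mu(\theta)$ and
$\mu^*(\theta)$.
\end{definition}

These numbers do not depend on the choice of $\ap$. They also cover
validity in a random model, which has probability $1-\mu_n(\neg\theta)$.
We call the subsets of $\ap$ \emph{valuations} and denote their number by
$v$. An event holds \emph{with high probability} (whp) if its probability
tends to $1$ as $n\to\infty$. Implied constants may depend on $k$, $v$ and
any other fixed data.

\section{Limit models}
\label{sec:limit}

In this section we describe the countable models that will turn out to
represent the neighbourhoods of states in a large random model.

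A \emph{cell} of a pseudo-CMAEM is a pair $(a,X)$ with $X$ a block of
$\pi_a$. We call it an $a$-cell and treat it as the set $X$, but cells of
different agents always count as different. The \emph{incidence graph}
joins each state to its $k$ cells. A structure is \emph{connected}, or
\emph{acyclic}, if this graph is. States sharing a cell are one
\emph{step} apart, and two distinct states sharing at least two cells are
\emph{twins}. We write $c$ for the dimension of the cycle space of the
incidence graph. A finite connected structure with $s$ states and $z$
cells has
\begin{equation}
\label{eq:euler}
s+z-ks=1-c .
\end{equation}

\begin{definition}
A pair $(X,u)$ of a cell and a valuation is \emph{thin} if only finitely
many states of $X$ have valuation $u$. The \emph{cost} of a countable
connected CMAEM with $h$ thin pairs is $c+h/v$. Such a CMAEM is a
\emph{limit model} if its cost is at most $1$.
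\end{definition}

Limit models have finite descriptions.

\begin{definition}
A \emph{configuration} $\G$ is a finite connected CMAEM in which some
pairs $(X,u)$ are \emph{marked}. If there are $h$ marks, we put
$\cost(\G)=c+h/v$. To \emph{attach} a state at an unmarked pair $(X,u)$ is
to add to $X$ a new state with valuation $u$, whose other $k-1$ cells are
new and carry no marks. The \emph{completion} $\G^\infty$ is obtained by
attaching countably infinitely many states at every unmarked pair, and
repeating this indefinitely at the new cells.
\end{definition}

Attaching a state to $\G$ changes neither its cost nor, up to isomorphism
over $\G$, its completion. The completion of a single state without marks
is called the \emph{free model}. It is acyclic and has cost $0$.

\begin{lemma}
\label{lm:completion}
If $\cost(\G)\le1$, then $\G^\infty$ is a limit model. Conversely, let
$\M$ be a limit model, and let $\G$ be a finite connected submodel that
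contains all states lying on cycles and, for each thin pair $(X,u)$, meets
$X$ and contains all states of $X$ with valuation $u$. Mark the thin pairs
of $\M$ in $\G$. Then $\G$ has the same cost as $\M$, and
$\M\cong\G^\infty$ over $\G$. Every state of $\M$ lies in such a $\G$.
\end{lemma}

\begin{proof}
Completion creates no cycles, and the thin pairs of $\G^\infty$ are the
marks of $\G$. For the converse, the states of $\G$ and their cells form a
connected subgraph containing all cycles. So the rest of the incidence
graph of $\M$ consists of trees hanging from these cells. At every
unmarked pair these trees branch countably infinitely, and at marked pairs
they do not branch at all, exactly as in $\G^\infty$. Finally, a suitable
$\G$ exists because $\M$ is connected and has at most one cycle and at
most $v$ thin pairs.
\end{proof}

\begin{lemma}
\label{lm:twins}
\begin{enumerate}
\item[(i)] A limit model that contains twins has only one pair of them.
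They share exactly two cells, and there are no thin pairs.
\item[(ii)] Suppose that every cell of a pseudo-CMAEM contains every
valuation, and that no state within $d$ steps of $x$ is $\R_A$-related to
another state for any $A$ with $|A|\ge2$. Then $x$ agrees, on C-free
formulae of depth at most $d$, with every state of the free model that has
valuation $L(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Twins and two of their common cells form a cycle, which already costs $1$.
This gives (i). Part (ii) follows by induction on formulae: on both sides,
$\Dk{a}$ ranges over states of all valuations, and $\Dk{A}$ with $|A|\ge2$
ranges over the current state alone.
\end{proof}

We now relate configurations to other structures.

\begin{definition}
An \emph{occurrence} of $\G$ in a pseudo-CMAEM $\M$ is an injection of the
states of $\G$ into $\M$ that preserves valuations, preserves and reflects
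each $\R_a$, and has the following property: for each mark $(X,u)$, no
state outside the image has valuation $u$ and lies in the cell of $\M$
corresponding to $X$. An occurrence is \emph{$d$-closed} if it cannot be
extended to an occurrence of a configuration of larger cost by adding at
most $d$ states and any number of marks.
\end{definition}

We identify $\G$ with its image. Let $\G^\infty_\M$ be $\G^\infty$ with
each $\R_A$, $|A|\ge2$, redefined to agree with $\M$ on $\G$ and to relate
every other state only to itself. If $\M$ is a CMAEM, or if $\G$ has no
twins, then $\G^\infty_\M=\G^\infty$.

\begin{lemma}
\label{lm:transfer}
Let $\G$ be a $d$-closed occurrence in $\M$, let $x\in\G$, and let $\vp$
be C-free of depth at most $d$. Then $\M,x\Vdash\vp$ iff
$\G^\infty_\M,x\Vdash\vp$.
\end{lemma}

\begin{proof}
We use induction on $\vp$, for all $\G$ and $d$ at once. Only the case
$\vp=\Dk{A}\psi$ needs an argument. The states of $\G$ that are
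$\R_A$-related to $x$ are the same in both structures, and the inductive
hypothesis applies to them.

Let $y\notin\G$ be $\R_A$-related to $x$ in $\M$. Then $\G\cup\{y\}$, with
the marks of $\G$, is an occurrence. Its cost is not larger than that of
$\G$, so by (\ref{eq:euler}) exactly one cell $X$ of $y$ meets $\G$. Hence
$A=\{a\}$ and $X$ is the $a$-cell of $x$. The pair $(X,L(y))$ is unmarked,
and $\G\cup\{y\}$ arises by attaching $y$ there. This occurrence is
$(d-1)$-closed and has the same completion as $\G$. By induction, $\psi$
has the same truth value at $y$ in $\M$ as at the states of $\G^\infty_\M$
attached at $(X,L(y))$, which are all automorphic.

Conversely, a state of $\G^\infty_\M$ outside $\G$ is $\R_A$-related to
$x$ only if $A=\{a\}$ and the state is attached at an unmarked pair
$(X,u)$, with $X$ the $a$-cell of $x$. Then $\M$ has a state $y\notin\G$
of valuation $u$ in that cell, since otherwise we could raise the cost by
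marking $(X,u)$. The previous paragraph applies to this $y$.
\end{proof}

Common knowledge will be handled by the following translation.

\begin{definition}
The C-free formula $\theta^\flat$ is obtained from $\theta$ by working
from the innermost operators outwards. Replace $\Ck{a}\psi$ by
$\Dk{a}\psi$. For $|A|\ge2$, replace $\Ck{A}\psi$ by $\bot$ if some limit
model satisfies $\neg\psi$, and by $\top$ otherwise.
\end{definition}

\section{Estimates in the partition lattice}
\label{sec:estimates}

Put $q_n=B_n/B_{n-1}$. Clearly $q_n\le n$. The sequence $q_n$ is
non-decreasing, by the Cauchy--Schwarz inequality and Dobi\'nski's formula
$B_n=e^{-1}\sum_m m^n/m!$. We also use the classical estimate
$q_n\sim n/\ln n$, a consequence of~\cite{MW55}. For $\sigma\in\Pi_n$, let
\[
\rho(\sigma)=\frac{|[\zero,\sigma]|\cdot|[\sigma,\one]|}{B_n}
=\frac{B_{|\sigma|}\prod_{X\in\sigma}B_{|X|}}{B_n}.
\]
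Fix $0<\delta\le1/20$. Call $\sigma$ \emph{fine} if it has at least
$n-n^\delta$ blocks, \emph{coarse} if it has a block of size at least
$n-n^\delta$, and \emph{intermediate} otherwise. We write $Q=n/(2\ln n)$,
so that $q_i\ge Q$ whenever $i\ge n-O(n^\delta)$ and $n$ is large.

\begin{lemma}
\label{lm:sums}
As $n\to\infty$,
\begin{align*}
\text{(a)}\ &\sum_{\sigma\text{ intermediate}}\rho(\sigma)^2\le e^{-\Omega(n^\delta)};
&\text{(b)}\ &\sum_{\sigma\ne\one\text{ coarse}}\rho(\sigma)^2=o(1);\\
\text{(c)}\ &\sum_{\sigma\text{ fine}}\rho(\sigma)^2\le e^{O(\ln^2n)};
&\text{(d)}\ &\sum_{\sigma\ne\zero,\one}\rho(\sigma)^3=o(1).
\end{align*}
\end{lemma}

\begin{proof}
Let $\sigma\ne\zero,\one$ have block sizes $n_1,\dots,n_m$. Call
$m,n_1,\dots,n_m$ its \emph{degrees}. Diminished by one each, they sum to
$n-1$. Set aside one largest degree $t$, and put $d=n-t\ge1$. For each
remaining degree $s$ write down the numbers $2,\dots,s$. This gives $d$
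numbers $x_1\le\dots\le x_d$, with $2\le x_i\le\min(t,i+1)$, and
\begin{equation}
\label{eq:products}
\rho(\sigma)=\prod_{i=1}^d\frac{q_{x_i}}{q_{t+i}},\qquad
N:=\frac{n!}{m!\,n_1!\cdots n_m!}=\prod_{i=1}^d\frac{t+i}{x_i}
\ge\Bigl(\frac32\Bigr)^d .
\end{equation}

(a) Here $d>n^\delta$. Let $0<\eta<1$. The function $g(i)=q_i/i^{1-\eta}$
is asymptotic to $i^\eta/\ln i$, which is unbounded and eventually
increasing. Hence $\max_{x\le y}g(x)\le(1+\eta)g(y)$ for all but finitely
many $y$. By (\ref{eq:products}),
$\rho(\sigma)=O\bigl((1+\eta)^dN^{-1+\eta}\bigr)=O(N^{-1+4\eta})$. Taking
$\eta=\delta/48$, we obtain
\begin{equation}
\label{eq:rho}
\rho(\sigma)^2=O(N^{-2+\delta/6}).
\end{equation}

The number of partitions with the same multiset of block sizes as $\sigma$
is $N\nu$, where $\nu$ is the number of distinct orderings of
$n_1,\dots,n_m$. We claim that $\nu\le N^{1-\delta/3}$ for large $n$.

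Let $j$ be the number of non-singleton blocks, so that
$1\le j\le\min(d,n/2)$. If $j\le d/\ln^2n$, then
$\nu\le n^j=e^{o(d)}=N^{o(1)}$. Suppose that $j>d/\ln^2n$. Exactly $j+1$
degrees are at least $2$. Applying $x!\,y!\le2\,(x+y-2)!$, valid for
$x,y\ge2$, to them $j$ times gives
\[
N\ge\frac{n!}{2^j(n-j)!}\ge(n/4)^j .
\]
An ordering is determined by the positions of the non-singleton blocks,
the position of a largest one, and the sizes of the other $j-1$. Those
sizes, diminished by one each, sum to at most $d$. Therefore
\[
\nu\le n\Bigl(\frac{en}{j}\Bigr)^j\Bigl(\frac{ed}{j}\Bigr)^j
\le n\Bigl(\frac{e^2n\ln^4n}{d}\Bigr)^j
\le n\,(n/4)^{(1-\delta/2)j}\le nN^{1-\delta/2}.
\]
As $n=N^{o(1)}$, the claim follows.

By (\ref{eq:rho}), each multiset of block sizes contributes
$O(N^{-\delta/6})=e^{-\Omega(d)}$ to the sum. For given $d$, the multiset
is determined by $m$ and an integer partition of $d$, so there are
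$ne^{O(\sqrt d)}=e^{o(d)}$ possibilities. Summing over $d>n^\delta$ proves
(a).

(b), (d) If $d\le n^\delta$, then (\ref{eq:products}) gives
$\rho(\sigma)\le((d+1)/Q)^d$. For given $d$, there are at most
$\binom ndB_d\le n^d$ coarse partitions. There are at most $n^{2d}$ fine
ones, since each is generated by $d$ pairs. Both sums
\[
\sum_{1\le d\le n^\delta}\Bigl(\frac{n(d+1)^2}{Q^2}\Bigr)^d,\qquad
\sum_{1\le d\le n^\delta}\Bigl(\frac{n^2(d+1)^3}{Q^3}\Bigr)^d
\]
tend to $0$. The first proves (b). The second, with (a) and (b), proves
(d).

(c) For fine $\sigma$ we have
$\rho(\sigma)\le\prod_{X\in\sigma}|X|!\,Q^{1-|X|}$. A partition is
determined by its non-singleton blocks, so the sum is at most
\[
\exp\Bigl(\sum_{2\le s\le n^\delta+1}\binom ns(s!)^2Q^{2-2s}\Bigr)
=\exp\bigl(O(n^2/Q^2)\bigr),
\]
as required.
\end{proof}

We need a version of (d) for chains. For
$\vec\sigma=(\one=\sigma_1\ge\dots\ge\sigma_{l+1}=\zero)$ in $\Pi_n$, put
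$\rho(\vec\sigma)=B_n^{-1}\prod_{i=1}^l|[\sigma_{i+1},\sigma_i]|$. Call
$\vec\sigma$ \emph{trivial} if all its members are $\zero$ or $\one$.

\begin{lemma}
\label{lm:chains}
For fixed $l$, the sum $T_l(n)$ of $\rho(\vec\sigma)^3$ over the
non-trivial chains tends to $0$.
\end{lemma}

\begin{proof}
We use induction on $l$, starting from $T_1=0$. In a non-trivial chain,
let $\sigma_i$ be the last member different from $\zero$. Then
$\sigma_i\ne\one$. Regard $(\sigma_1,\dots,\sigma_i)$ as a chain
$\vec\tau$ in $[\sigma_i,\one]\cong\Pi_{|\sigma_i|}$. Then
$\rho(\vec\sigma)=\rho(\vec\tau)\rho(\sigma_i)$. There are $i-1$ trivial
choices of $\vec\tau$, so
\[
T_l(n)\le\sum_{i=2}^l\Bigl(i-1+\sup_mT_{i-1}(m)\Bigr)
\sum_{\sigma\ne\zero,\one}\rho(\sigma)^3 .
\]
The suprema are finite by induction, and Lemma~\ref{lm:sums}(d) applies.
\end{proof}

\section{Zero--one law for CMAEMs}
\label{sec:models}

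A uniformly random CMAEM consists of $k$ independent uniform partitions
and independent uniform labels. We analyse a slightly more general
distribution, which will be needed for pseudo-CMAEMs with two or three
agents.

\begin{definition}
A \emph{planting} $P$ on $[n]$ is a set of disjoint pairs of states, each
tagged with a two-agent coalition. Choose the labels and the partitions
$\pi_a$ independently, the labels uniformly, and $\pi_a$ uniformly among
the partitions that separate no pair whose tag contains $a$. Let $\M_P$ be
the resulting CMAEM. Let $\M^*_P$ be the pseudo-CMAEM with the same labels
and the same $\pi_a$ in which, for $|A|\ge2$, the non-singleton blocks of
$\pi_A$ are the pairs tagged $A$.
\end{definition}

Throughout this section, $P=P_n$ is a sequence of one of two kinds. In the
\emph{plain case}, $P$ is empty. In the \emph{planted case}, $k\le3$,
$|P|=n^{o(1)}$, and the number of pairs with each tag tends to infinity. A
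state is \emph{planted} if it belongs to a pair of $P$. The \emph{balls}
of agent $a$ are the pairs whose tag contains $a$ and the remaining single
states. Thus $\pi_a$ is a uniform partition of the set of its balls.

The plain case of the next lemma is due to Pittel~\cite{Pit00}.

\begin{lemma}
\label{lm:connected}
Whp, $\pi_a\vee\pi_b=\one$ for all distinct agents $a,b$.
\end{lemma}

\begin{proof}
Call the pairs of $P$ and the unplanted states \emph{units}, and let $m$
be their number. Every tag meets $\{a,b\}$, so a set $T$ closed under
$\R_a$ and $\R_b$ is a union of units. Let $T$ be a union of $t$ units,
$0<t<m$. It is closed under $\R_a$ with probability $B_iB_j/B_{i+j}$,
where $i\ge t$ and $j\ge m-t$ count the balls of $a$ inside and outside
$T$. Since $q_n$ is non-decreasing, this is at most $B_tB_{m-t}/B_m$. The
same holds independently for $b$. So the probability that
$\pi_a\vee\pi_b\ne\one$ is at most the sum of $\rho(\sigma)^2$ over the
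two-block partitions in $\Pi_m$. This tends to $0$ by
Lemma~\ref{lm:sums}(a),(b).
\end{proof}

\begin{lemma}
\label{lm:occurrences}
Fix a configuration $\G$ and $d\ge0$. If $\cost(\G)>1$, then whp $\G$ does
not occur in $\M_P$. If $\cost(\G)\le1$, then whp $\G$ has a $d$-closed
occurrence in $\M_P$ that contains no planted state.
\end{lemma}

\begin{proof}
Define $r$ by $re^r=n$, and put $M=n/r=e^r$. Agent $a$ has
$n_a=n-n^{o(1)}$ balls. Following Stam~\cite{Sta83}, choose $M_a$ with
$\Pr(M_a=m)=m^{n_a}/(e\,m!\,B_{n_a})$, and throw the balls independently
and uniformly into $M_a$ urns. The non-empty urns form a uniform
partition, since one with $j$ blocks has probability
$\sum_{m\ge j}1/(e\,(m-j)!\,B_{n_a})=1/B_{n_a}$.

The ratio $\Pr(M_a=m+1)/\Pr(M_a=m)=(1+1/m)^{n_a}/(m+1)$ decreases in $m$.
For fixed $x$ and $m=n/(r+x)+O(1)$, it tends to $e^x$. Hence the
distribution decays geometrically outside $[n/(r+1),\,n/(r-1)]$, and whp
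$|n/M_a-r|\le2$ for all $a$. We condition on any such values $M_a$. All
estimates below are uniform in them, and
\[
M_a=\Theta(M),\qquad e^{-n/M_a}=\Theta(1/M).
\]

\emph{First moment.} Let $\G$ have $s$ states, $z$ cells and $h$ marks,
and let $Y$ count its occurrences without planted states. A given
injection into the unplanted states has the right labels and relations
with probability $p=\Theta(M^{z-ks})$. Let $\lambda$ be the sum, over the
marks, of $1/(vM_a)$, where $a$ is the agent of the marked cell. Given the
urns of the image, the other unplanted states violate some mark
independently, each with probability $\lambda+O(M^{-2})$. The probability
that a planted state violates a mark is $o(1)$. By (\ref{eq:euler}),
\begin{equation}
\label{eq:first}
\E Y=(1+o(1))\,n^sp\,e^{-n\lambda}
=\Theta\bigl(r^sM^{1-\cost(\G)}\bigr).
\end{equation}

Now allow planted states. There are at most $n^{s-2i+o(1)}$ injections
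whose image contains exactly $i$ whole pairs of $P$. Such an image
involves $ks-2i$ independent throws, so it has the right relations with
probability $O(M^{z-ks+2i})$. The unplanted states outside it respect the
marks with probability $O(M^{-h/v})$. As $M\le n$, the expected number of
all occurrences is at most
\begin{equation}
\label{eq:all}
n^{o(1)}M^{1-\cost(\G)} .
\end{equation}
This proves the first assertion.

\emph{Second moment.} Let $\cost(\G)\le1$. By the same computation, the
pairs of occurrences that share no urn contribute at most
$(1+o(1))(\E Y)^2$ to $\E Y^2$. The other pairs fall into boundedly many
overlap patterns. Consider one with $s_0$ shared states, $z_0\ge1$ shared
cells and $h_0$ shared marks. Its contribution is
\[
O\bigl(n^{2s-s_0}M^{2z-z_0-k(2s-s_0)}M^{-(2h-h_0)/v}\bigr)
=O\bigl((\E Y)^2\,r^{-s_0}M^{-\alpha}\bigr),
\]
where $\alpha=s_0+z_0-ks_0-h_0/v$. The shared states and cells form a
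non-empty subgraph of the incidence graph of $\G$ with $ks_0$ edges. Hence
$s_0+z_0-ks_0\ge1-c$, and $\alpha\ge1-\cost(\G)\ge0$.

If $s_0\ge1$, the factor $r^{-s_0}$ makes the contribution $o((\E Y)^2)$.
If $s_0=0$, each shared cell contains a state of the first occurrence that
lies outside the second. The valuation of this state cannot be marked at
that cell in the second occurrence. So $h_0\le(v-1)z_0$ and
$\alpha\ge1/v$, and the contribution is again $o((\E Y)^2)$. By
Chebyshev's inequality, whp $Y\ge\E Y/2$.

An occurrence that is not $d$-closed extends to an occurrence of one of
finitely many configurations of cost at least $\cost(\G)+1/v$. By
(\ref{eq:first}) and (\ref{eq:all}), the expected number of these is
$o(\E Y)$. By Markov's inequality, whp some occurrence counted by $Y$ is
$d$-closed.
\end{proof}

\begin{lemma}
\label{lm:law}
Let $\M$ be $\M_P$ in the plain case and $\M^*_P$ in the planted case. The
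probability that $\M$ satisfies $\theta$ tends to $1$ if some limit model
satisfies $\theta^\flat$, and to $0$ otherwise.
\end{lemma}

\begin{proof}
Occurrences depend only on labels and individual relations, so
Lemma~\ref{lm:occurrences} applies to $\M$. First let $\theta$ be C-free,
of depth $d$.

Suppose that no limit model satisfies $\theta$. Whp no configuration with
at most $1+(v+1)d$ states and cost above $1$ occurs in $\M$; assume this.
Start from any state $x$, without marks. While the current occurrence is
not $d$-closed, extend it to a more costly one by adding at most $d$
states and some marks. Each extension raises the cost by at least $1/v$.
So after at most $v$ extensions we reach a $d$-closed occurrence
$\G\ni x$ of cost at most $1$. By Lemma~\ref{lm:transfer}, $\theta$ has
the same value at $x$ in $\M$ and in $\G^\infty_\M$. If
$\G^\infty_\M=\G^\infty$, then $\theta$ is false there. Otherwise we are
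in the planted case, and $\G$ has twins that do not form a pair of $P$. By
Lemma~\ref{lm:twins}(i), $\G$ then has no marks, and every $\R_A$ with
$|A|\ge2$ is the identity in $\G^\infty_\M$. By Lemma~\ref{lm:twins}(ii),
$x$ agrees on $\theta$ with a state of the free model. So $\theta$ is
again false at $x$.

Suppose next that a limit model satisfies $\theta$. By
Lemma~\ref{lm:completion}, $\G^\infty,x\Vdash\theta$ for some $\G$ of cost
at most $1$ and some $x\in\G$. In the plain case, or if $\G$ has no twins,
Lemmas~\ref{lm:occurrences} and~\ref{lm:transfer} show that whp $\M$
satisfies $\theta$.

There remains the planted case where $\G$ has twins, sharing their
$a$-cell and their $b$-cell, say. Then $\G^\infty\cong\Delta^\infty$,
where $\Delta$ consists of the twins alone. Prefixing $\theta$ with
suitable operators $\neg\Dk{a_i}\neg$ gives a formula $\theta'$ that is
true at one of the twins. Whp some pair of $P$ tagged $\{a,b\}$ has the
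valuations of $\Delta$. Since $\cost(\Delta)=1$, the first part of
Lemma~\ref{lm:occurrences} shows that whp this pair shares no third cell,
and is a $d'$-closed occurrence of $\Delta$, where $d'$ is the depth of
$\theta'$. Here $\Delta^\infty_\M=\Delta^\infty$. So $\M$ satisfies
$\theta'$, and hence $\theta$.

Finally, let $\theta$ be arbitrary. By Lemma~\ref{lm:connected}, whp every
$\Ck{A}$ with $|A|\ge2$ ranges over all states. By the C-free case, each
replacement made in forming $\theta^\flat$ whp preserves truth at all
states of $\M$.
\end{proof}

\begin{theorem}[Zero--one law]
\label{thr:models}
Let $k\ge2$. For every formula $\theta$, the limit $\mu(\theta)$ exists.
It equals $1$ if some limit model satisfies $\theta^\flat$, and $0$
otherwise.
\end{theorem}

\begin{proof}
This is the plain case of Lemma~\ref{lm:law}.
\end{proof}

\section{Random pseudo-CMAEMs}
\label{sec:pseudo}

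\subsection{Basic ideas}

Put $w_i=\binom ki$, $\ell=\lfloor k/2\rfloor$ and $w=w_\ell$. The
\emph{middle levels} are the $j$ with $w_j=w$. There is one if $k$ is
even, and there are two if $k$ is odd. Call a pseudo-frame
\emph{$j$-layered} if $\pi_A=\one$ for $|A|<j$ and $\pi_A=\zero$ for
$|A|>j$. Its partitions on level $j$ are unconstrained, so there are
exactly $B_n^{w_j}$ such pseudo-frames on $[n]$.

The simplest way to disturb a $j$-layered pseudo-frame from above is to
merge two states for one coalition of size $j+1$. The pair can be chosen
in about $n^2/2$ ways, and $j+1$ partitions must then keep it together,
each at a price of about $\ln n/n$. This is negligible for $j\ge2$, but
not for $j=1$. Accordingly, we treat $k\ge4$ and $k\le3$ separately.

\subsection{Four or more agents}

We write $H$ for entropy, with natural logarithms, and use two standard
inequalities. Shearer's inequality~\cite{CGFS86} says that, if every
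coordinate of a random vector $X$ lies in exactly $D$ members of a family
of index sets $J$, then $H(X\mid Z)\le D^{-1}\sum_JH(X_J\mid Z)$. Gibbs'
inequality says that $H(X)+\E\ln g(X)\le\ln\sum_xg(x)$ for positive $g$.

\begin{lemma}
\label{lm:layered}
Let $k\ge4$. All but $o(B_n^w)$ pseudo-frames on $[n]$ are $j$-layered for
a middle level $j$. Consequently, the number of pseudo-frames on $[n]$ is
$(1+o(1))B_n^w$ for even $k$, and $(2+o(1))B_n^w$ for odd $k$.
\end{lemma}

\begin{proof}
Given a pseudo-frame, put $\sigma_A=\one$ if $|A|=1$, and
$\sigma_A=\bigwedge_{a\in A}\pi_{A\setminus\{a\}}$ otherwise. If $A'$ is
obtained by adding one agent to $A$, then
$\sigma_{A'}\le\pi_A\le\sigma_A$. The \emph{pattern} of the pseudo-frame
records, for each $A$, whether $\sigma_A$ is $\zero$, $\one$, or neither.
The number of patterns is bounded. Let $\mathcal F\ne\emptyset$ be the set
of pseudo-frames with a given pattern, and choose a member of
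$\mathcal F$ uniformly.

Let $X_i=(\pi_A)_{|A|=i}$, so that
$\ln|\mathcal F|=\sum_iH(X_i\mid X_{<i})$. For $i<k$, each coalition of
size $i$ lies in $k-i$ coalitions $A'$ of size $i+1$. Moreover,
$\sigma_A$ is a function of $X_{<i}$ whenever $|A|\le i$. Shearer's
inequality and the chain rule therefore give
\[
H(X_i\mid X_{<i})\le\frac1{k-i}\sum_{|A'|=i+1}
\Bigl(H(\sigma_{A'}\mid X_{<i})
+\sum_{A\subset A',\,|A|=i}H(\pi_A\mid\sigma_A,\sigma_{A'})\Bigr).
\]
A \emph{flag} is a sequence $A_1\subset\dots\subset A_k$ with $|A_i|=i$.
For a flag, write $\sigma_i=\sigma_{A_i}$, $\sigma_{k+1}=\zero$, and
$\vec\sigma=(\sigma_1,\dots,\sigma_{k+1})$. Since
$w_{i+1}/(k-i)=w_i/(i+1)$, the last bound is at most the average, over all
flags, of
\[
\frac{w_i}{i+1}H(\sigma_{i+1}\mid\sigma_1,\dots,\sigma_i)
+w_iH(\pi_{A_i}\mid\sigma_i,\sigma_{i+1}).
\]
For $i=k$ we have $H(X_k\mid X_{<k})\le H(\pi_{A_k}\mid\sigma_k)$. The
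coefficient $w_i/(i+1)=\binom{k+1}{i+1}/(k+1)$ is largest at $i=\ell$.
Summing over $i$, we find that $\ln|\mathcal F|$ is at most the average,
over all flags, of
\[
\Psi=\frac{w}{\ell+1}H(\vec\sigma)
+\sum_{i=1}^kw_iH(\pi_{A_i}\mid\sigma_i,\sigma_{i+1}).
\]

The pattern determines whether the chain $\vec\sigma$ of a flag is
trivial. Suppose it is not. We have $w_i\le w$ and
$\pi_{A_i}\in[\sigma_{i+1},\sigma_i]$, so Gibbs' inequality yields
\[
\Psi\le w\ln B_n+\frac{w}{\ell+1}
\ln\sum_{\vec\sigma\text{ non-trivial}}\rho(\vec\sigma)^{\ell+1}.
\]
As $k\ge4$, we have $\ell+1\ge3$. By Lemma~\ref{lm:chains},
$\Psi-w\ln B_n\to-\infty$.

If $\vec\sigma$ is trivial, it is constant on $\mathcal F$, and it has a
unique \emph{jump} $i$ with $\sigma_i=\one$ and $\sigma_{i+1}=\zero$. Then
$\Psi=w_iH(\pi_{A_i})\le w_i\ln B_n$.

Thus, for large $n$, every flag has $\Psi\le w\ln B_n$. There are only
$k!$ flags. So $|\mathcal F|=o(B_n^w)$ unless every flag has a trivial
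chain that jumps at a middle level. Assume that this is so.

Suppose that $k$ is odd and jumps occur at both middle levels. Then
$\sigma$ takes both values $\zero$ and $\one$ on coalitions of size
$\ell+1$. Exchanging one agent at a time, we find two such coalitions with
$\sigma_{A'}=\one$ and $\sigma_{A''}=\zero$ whose intersection $A$ has
size $\ell$. Then $\pi_A=\one$ throughout $\mathcal F$. A flag through $A$
and $A''$ jumps at $\ell$ and so has $\Psi=0$. Again
$|\mathcal F|=o(B_n^w)$.

In the remaining case all flags jump at the same middle level $j$. Then
$\sigma_A=\one$ for $|A|=j$ and $\sigma_A=\zero$ for $|A|=j+1$, so every
member of $\mathcal F$ is $j$-layered. The counts follow because, for odd
$k$, just one pseudo-frame is layered at both middle levels.
\end{proof}

For a middle level $j$, regard the set $\Sigma_j$ of $j$-element
coalitions as a new set of $w$ agents. Translate $\theta$ into a formula
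$\theta^{(j)}$ over $\Sigma_j$ as follows. Replace every $\Ck{A}$, and
every $\Dk{A}$ with $|A|<j$, by $\Ck{\Sigma_j}$. Read $\Dk{A}$ with
$|A|=j$ as the individual knowledge of the agent $A$. Delete every
$\Dk{A}$ with $|A|>j$.

\begin{lemma}
\label{lm:large}
If $k\ge4$, then $\mu^*(\theta)$ exists and is the average of
$\mu(\theta^{(j)})$ over the middle levels $j$, where $\mu$ refers to
CMAEMs over $\Sigma_j$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:layered}, the uniform distribution on pseudo-frames is
within $o(1)$ in total variation of the following one: choose a middle
level $j$ uniformly, and then a uniform $j$-layered pseudo-frame. With
random labels, level $j$ of the latter is a uniform CMAEM over $\Sigma_j$.
By Lemma~\ref{lm:connected}, whp $\Ck{\Sigma_j}$ ranges over all its
states. Since $j\ge2$, all the operators that we replaced by
$\Ck{\Sigma_j}$ range over all states of the layered pseudo-model. So whp
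$\theta$ and $\theta^{(j)}$ are true at the same states, and
Theorem~\ref{thr:models} applies.
\end{proof}

\subsection{Two or three agents}

For $k=3$, the $1$-layered and the $2$-layered pseudo-frames are equally
numerous. The tie is broken by the merged pairs, which favour level $1$.

\begin{lemma}
\label{lm:sparse}
Let $k\in\{2,3\}$ and $0<\delta\le1/20$. In a uniform pseudo-frame on
$[n]$, whp $|\pi_A|\ge n-2n^\delta$ for all $A$ with $|A|\ge2$.
\end{lemma}

\begin{proof}
We have $B_{|\tau|}\le\rho(\tau)B_n$ for all $\tau\in\Pi_n$, and the sum
of $B_{|\tau|}^k$ over the coarse $\tau$ is $n^{O(n^\delta)}$. So
Lemma~\ref{lm:sums}(a) gives
\begin{equation}
\label{eq:notfine}
\sum_{\tau\text{ not fine}}B_{|\tau|}^k\le B_n^k\,e^{-\Omega(n^\delta)} .
\end{equation}
For $k=2$, exactly $B_{|\tau|}^2$ pseudo-frames have $\pi_\Sigma=\tau$,
and the lemma follows.

Let $\Sigma=\{a,b,c\}$. A pseudo-frame with $\pi_\Sigma=\tau$ amounts to a
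compatible system of six partitions of the $m=|\tau|$ blocks of $\tau$.
Define a matrix indexed by $\Pi_m$ by
$K(\pi,\pi')=|[\zero,\pi\wedge\pi']|$. The number of systems is
\[
\sum_{\pi_a,\pi_b,\pi_c}K(\pi_a,\pi_b)K(\pi_b,\pi_c)K(\pi_c,\pi_a)
=\operatorname{tr}K^3 .
\]
For large $m$, write $K=K_{\rm f}+K_{\rm i}+K_{\rm c}$ according to
whether $\pi\wedge\pi'$ is fine, intermediate or coarse in $\Pi_m$. At
most $|[\sigma,\one]|^2$ pairs have meet $\sigma$. By Lemma~\ref{lm:sums},
the Frobenius norms therefore satisfy
\[
\|K_{\rm f}\|\le B_me^{O(\ln^2m)},\qquad
\|K_{\rm i}\|\le B_me^{-\Omega(m^\delta)},\qquad
\|K_{\rm c}\|=O(B_m).
\]
The trace of a product of three matrices is at most the product of their
Frobenius norms. Hence there are at most $B_m^3e^{O(\ln^2m)}$ systems in
all, $o(B_m^3)$ with an intermediate meet, and $O(B_m^3)$ with three
coarse meets.

Consider the systems with both a coarse and a fine meet, say
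$\pi_a\wedge\pi_b$ and $\pi_a\wedge\pi_c$ respectively. After deleting at
most $3m^\delta$ points, $\pi_a$ and $\pi_b$ have one block, while
$\pi_c$, and with it $\pi_{ac}$ and $\pi_{bc}$, is discrete. So these five
partitions can be chosen in $m^{O(m^\delta)}$ ways, and $\pi_{ab}$ in at
most $B_m$ ways. Altogether, only $O(B_m^3)$ systems have a meet that is
not fine.

Now sum over $\tau$. By (\ref{eq:notfine}) and the bound on the number of
all systems, $o(B_n^3)$ pseudo-frames have $\tau$ not fine. By
Lemma~\ref{lm:sums}(d), $\sum_\tau B_{|\tau|}^3=O(B_n^3)$. Thus all but
$O(B_n^3)$ pseudo-frames have $\tau$ and all three meets fine, and these
satisfy the conclusion.

It remains to see that $O(B_n^3)$ is negligible. Let $\pi_{ab}$ merge
exactly one pair, and let $\pi_{ac}=\pi_{bc}=\pi_\Sigma=\zero$. This alone
gives $\binom n2B_{n-1}^2B_n\sim\frac12B_n^3\ln^2n$ pseudo-frames.
\end{proof}

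\begin{lemma}
\label{lm:small}
If $k\in\{2,3\}$, then $\mu^*(\theta)$ exists and equals $\mu(\theta)$.
\end{lemma}

\begin{proof}
Call $(\pi_A)_{|A|\ge2}$ the \emph{upper part} of a pseudo-frame, and let
$\tau_a$ be the join of its members with $a\in A$. Given the upper part,
the $\pi_a$ are independent and uniform in $[\tau_a,\one]$. So the upper
part has probability proportional to its \emph{weight}
$\prod_aB_{|\tau_a|}$. A \emph{cluster} is a non-singleton block of
$\bigvee_a\tau_a$. Under the conclusion of Lemma~\ref{lm:sparse}, the
clusters contain $O(n^\delta)$ states in total.

Take such an upper part, and dissolve a cluster of size $s$ into
singletons. The cluster has a spanning tree each of whose edges lies in a
block of $\tau_a$ for at least two agents $a$. Hence $\sum_a|\tau_a|$
grows by at least $2(s-1)$, and the weight grows by a factor of at least
$Q^{2s-2}$. The operation is reversible, given the cluster and the
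restriction of the upper part to it, for which there are at most
$n^ss^{4s}$ choices. So the probability of a cluster with at least three
states is at most
\[
o(1)+\sum_{3\le s\le O(n^\delta)}n^ss^{4s}Q^{2-2s}=o(1).
\]
If a two-state cluster is a block for two different coalitions of the
upper part, then $k=3$, and dissolving it gains a factor of at least
$Q^3$. Such a cluster exists with probability $o(1)+O(n^2Q^{-3})=o(1)$.
Thus whp the upper part is that of $\M^*_P$, for a planting $P$ with
$O(n^\delta)$ pairs.

Fix a tag $A$ and a number $i$. To a planting with $O(n^\delta)$ pairs, of
which exactly $i$ are tagged $A$, we can add a further pair tagged $A$ in
$(1+o(1))n^2/2$ ways. This multiplies the weight by
$(1+o(1))(\ln n/n)^2$, and each result arises at most $i+1$ times. So
these plantings have total probability $O((i+1)/\ln^2n)=o(1)$.

As $\delta$ may be arbitrarily small, there are $\delta_n\to0$ and
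$\omega_n\to\infty$ such that whp $P$ has at most $n^{\delta_n}$ pairs and
at least $\omega_n$ pairs with each tag. Given $P$, the random
pseudo-CMAEM is $\M^*_P$. Lemma~\ref{lm:law} holds for every sequence of
such plantings, and therefore uniformly over them.
\end{proof}

\begin{theorem}
\label{thr:pseudo}
Let $k\ge2$. The limit $\mu^*(\theta)$ exists for every formula $\theta$,
and:
\begin{enumerate}
\item $\mu^*(\theta)=\mu(\theta)$ for all $\theta$ if and only if $k\le3$;
\item if $k$ is even or $k=3$, then $\mu^*(\theta)\in\{0,1\}$ for all
$\theta$;
\item if $k\ge5$ is odd, the values of $\mu^*$ are exactly $0$, $1/2$ and
$1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a single state satisfying $p$, and mark at its $a$-cell the
valuations that falsify $p$. This configuration has cost $1/2$, so
$\mu(\Dk{a}p)=1$. Also $\mu(\Ck{\Sigma}p)=0$, since the free model
satisfies $\neg p$. For $k\ge4$, Lemma~\ref{lm:large} now gives
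$\mu^*(\Dk{a}p)=0$. For odd $k\ge5$ and $|A|=\ell$, it gives
$\mu^*(\Dk{A}p)=1/2$. The rest follows from Lemmas~\ref{lm:large}
and~\ref{lm:small} and Theorem~\ref{thr:models}.
\end{proof}

\section{Decision procedure and complexity}
\label{sec:complexity}

The set $\Sigma$ remains fixed, but $\ap$ is now the set of atoms of the
input. A limit model may then have exponentially many thin pairs, so we
cannot simply list its marks. Instead we compute the least possible number
of them by a recursion on types, similar to the depth-first tableaux
of~\cite{HM92}.

Let $\theta$ have depth $d$ and contain only the operators $\Dk{a}$,
$a\in\Sigma$. Let $\Phi_j$ consist of $\ap$ and the subformulae of
$\theta$ of depth at most $j$.

\begin{definition}
A \emph{$j$-type} is a set $\Delta\subseteq\Phi_j$ that respects the
Boolean connectives and contains $\vp$ whenever it contains $\Dk{a}\vp$.
Its valuation is $\Delta\cap\ap$. A $(j-1)$-type $\Delta'$ is an
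\emph{$a$-successor} of $\Delta$ if $\vp\in\Delta'$ for each
$\Dk{a}\vp\in\Delta$, and the two types contain the same formulae
$\Dk{a}\vp\in\Phi_{j-1}$. A \emph{witness set} for $(\Delta,a)$ is a set
$W$ of at most $|\theta|$ $a$-successors such that, for each
$\Dk{a}\vp\in\Phi_j\setminus\Delta$, the formula $\vp$ is missing from
$\Delta$ or from a member of $W$.
\end{definition}

Define $f_0(\Delta,a)=0$, $g_j(\Delta,a)=\sum_{b\ne a}f_j(\Delta,b)$, and,
for $j\ge1$,
\[
f_j(\Delta,a)=|U|+\min_W\sum_{\Delta'\in W}g_{j-1}(\Delta',a).
\]
Here $W$ ranges over the witness sets, with $\min\emptyset=\infty$. The
set $U$ consists of the valuations that belong to no $a$-successor
$\Delta'$ with $g_{j-1}(\Delta',a)=0$.

\begin{lemma}
\label{lm:recursion}
An acyclic limit model satisfies $\theta$ iff some $d$-type
$\Delta\ni\theta$ has $\sum_af_d(\Delta,a)\le v$.
\end{lemma}

\begin{proof}
Root the incidence tree of such a model at a state where $\theta$ is true.
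Give each state that is $d-j$ steps from the root its actual $j$-type. We
claim that, if a state of $j$-type $\Delta$ has an $a$-cell $X$ as a
child, then $f_j(\Delta,a)$ is at most the number of thin pairs at or
below $X$. This is trivial for $j=0$. For $j\ge1$, the types of the
children of $X$ are $a$-successors of $\Delta$. If $(X,u)$ is not thin,
some child of valuation $u$ has no thin pair below it, so $u\notin U$ by
induction. A witness set can be read off distinct children, and their
subtrees are disjoint. The claim follows, and at the root it gives the
required inequality.

Conversely, build a tree downwards from a root of type $\Delta$. Below a
state of $j$-type $\Delta_0$, $j\ge1$, create an $a$-cell for each agent
$a$ other than the agent of its parent cell. Give this cell one child for
each member of an optimal witness set for $(\Delta_0,a)$. For each
$u\notin U$, add countably infinitely many children whose type is an
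$a$-successor of valuation $u$ with $g_{j-1}=0$. Below the states with
$0$-types, continue as in the free model. By induction, the tree has at
most $\sum_af_d(\Delta,a)$ thin pairs.

We check, by induction on $\psi\in\Phi_j$, that $\psi$ is true at a state
$y$ with a $j$-type iff it belongs to that type. Let $\psi=\Dk{a}\vp$, and
let $x$ be the topmost state of the $a$-cell of $y$. The types of $x$ and
$y$ agree on $\psi$, and the inductive hypothesis for $\vp$ applies to
every state of the cell. If $\psi$ is in the type of $x$, all types in the
cell contain $\vp$. If not, the type of $x$ or of a witness omits $\vp$.
\end{proof}

\begin{theorem}
\label{thr:complexity}
Fix $k\ge2$, and let the input formula $\theta$ use arbitrarily many
atoms. Then $\mu(\theta)$ and $\mu^*(\theta)$ are computable in polynomial
space. Deciding whether $\mu(\theta)>0$, and deciding whether
$\mu^*(\theta)>0$, are both \textbf{PSpace}-complete.
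\end{theorem}

\begin{proof}
For the upper bound, it suffices to test in polynomial space whether a
limit model satisfies a given C-free formula $\theta$, of depth $d$ say.
Indeed, linearly many such tests compute the translation $(\cdot)^\flat$,
and Theorem~\ref{thr:models} and Lemmas~\ref{lm:large} and~\ref{lm:small}
then give the limits.

In acyclic models, the operators $\Dk{A}$ with $|A|\ge2$ can be deleted,
and Lemma~\ref{lm:recursion} applies. The recursion has depth $d$. Each
level enumerates valuations, types and witness sets, all of polynomial
size, and the values can be truncated at $v+1$.

Now suppose that $\theta$ is true at a state $x$ of a limit model with a
cycle. This model has no thin pairs. If no twin lies within $d$ steps of
$x$, then the free model satisfies $\theta$ by Lemma~\ref{lm:twins}(ii),
and the acyclic test succeeds. Otherwise, by Lemma~\ref{lm:completion},
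the model is the completion of the twins together with a shortest path to
them from $x$. So it is enough to evaluate $\theta$ in $\G^\infty$ at the
states of $\G$, for all unmarked $\G$ of cost at most $1$ with at most
$d+2$ states. To evaluate $\Dk{A}\psi$, we evaluate $\psi$ at the related
states of $\G$ and, if $|A|=1$, at one newly attached state for each
valuation in turn. The configuration grows by at most $d$ states during
this recursion, so polynomial space suffices.

For hardness, we reduce from satisfiability in two-agent $\mathbf{S5}$,
that is, of formulae $\chi$ containing only $\Dk{a}$ and $\Dk{b}$. This
problem is \textbf{PSpace}-hard~\cite{HM92}. Let $\chi$ have depth $d$.
Let $\kappa$ be the conjunction of $m$ fresh atoms, where $m$ is least
with $2^m\ge k(k|\chi|+1)^d$. Obtain $\chi'$ by recursively replacing
$\Dk{a}\vp$ with $\Dk{a}(\kappa\to\vp)$, and likewise for $b$. Put
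$\theta=\kappa\wedge\chi'$.

Restricting a model of $\theta$ to its $\kappa$-states gives a model of
$\chi$. So $\mu(\theta)=0$ if $\chi$ is unsatisfiable. If $\chi$ has a
model, repeat the tree construction of Lemma~\ref{lm:recursion}, using
types and witness sets realized in that model. Add only the witnesses, and
stop at the $0$-types. The truth argument is unchanged, so we obtain a
connected acyclic model $\G$ of $\chi$ with at most $(k|\chi|+1)^d$
states. Make $\kappa$ true throughout $\G$, and mark at each of its cells
every valuation that satisfies $\kappa$. Each cell costs $2^{-m}$, so
$\cost(\G)\le1$. In $\G^\infty$, the cells of $\G$ contain no new
$\kappa$-states, so $\theta$ is true at the root. Hence $\mu(\theta)=1$.

For $k\le3$ the same reduction works for $\mu^*$. For $k\ge4$, carry it
out over the agents $\Sigma_\ell$, and read $a$ and $b$ as two coalitions
of size $\ell$. If $\chi$ is unsatisfiable, no pseudo-CMAEM satisfies
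$\theta$. Otherwise $\mu^*(\theta)\ge1/2$ by Lemma~\ref{lm:large}.
\end{proof}

\section{Concluding remarks}

We have determined the asymptotic probability of every \cmaelcd-formula in
models and in pseudo-models. The two semantics, which are interchangeable
for satisfiability, remain so for typical structures only when there are
at most three agents. Our results concern the uniform distributions on
labelled structures, and truth in a model. We have not considered validity
in a random frame, for which the zero--one law fails already in the basic
modal logic~\cite{LeB02}. We also leave open the problem of finding a
transparent axiomatization of the formulae valid in all limit models.

\begin{thebibliography}{99}

\bibitem{AGS13} M.~Ajspur, V.~Goranko, and D.~Shkatov. Tableau-based
decision procedure for the multiagent epistemic logic with all coalitional
operators for common and distributed knowledge. \emph{Logic Journal of the
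IGPL} 21, 2013. arXiv:1201.5346.

\bibitem{Can01} E.~R. Canfield. Meet and join within the lattice of set
partitions. \emph{Electronic Journal of Combinatorics} 8, R15, 2001.

\bibitem{CGFS86} F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B.
Shearer. Some intersection theorems for ordered sets and graphs.
\emph{Journal of Combinatorial Theory, Series A} 43:23--37, 1986.

\bibitem{Com87} K.~J. Compton. A logical approach to asymptotic
combinatorics I: first order properties. \emph{Advances in Mathematics}
65:65--96, 1987.

\bibitem{FHV92} R.~Fagin, J.~Y. Halpern, and M.~Y. Vardi. What can
machines know? On the properties of knowledge in distributed systems.
\emph{Journal of the ACM} 39:328--376, 1992.

\bibitem{GT04} D.~Galvin and P.~Tetali. On weighted graph homomorphisms.
In \emph{Graphs, Morphisms and Statistical Physics}, DIMACS Series 63,
97--104, 2004.

\bibitem{GS09} V.~Goranko and D.~Shkatov. Tableau-based procedure for
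deciding satisfiability in the full coalitional multiagent epistemic
logic. In \emph{Logical Foundations of Computer Science}, LNCS 5407, 2009.

\bibitem{GKLR23} \'E.~Goubault, R.~Kniazev, J.~Ledent, and S.~Rajsbaum.
Semi-simplicial set models for distributed knowledge. In
\emph{Proceedings of LICS}, 2023. arXiv:2303.14976.

\bibitem{HK94} J.~Y. Halpern and B.~M. Kapron. Zero-one laws for modal
logic. \emph{Annals of Pure and Applied Logic} 69:157--193, 1994. Erratum:
121:281--283, 2003.

\bibitem{HM92} J.~Y. Halpern and Y.~Moses. A guide to completeness and
complexity for modal logics of knowledge and belief. \emph{Artificial
Intelligence} 54:319--379, 1992.

\bibitem{Kah02} J.~Kahn. Entropy, independent sets and antichains: a new
approach to Dedekind's problem. \emph{Proceedings of the AMS}
130:371--378, 2002.

\bibitem{Kor81} A.~D. Korshunov. On the number of monotone Boolean
functions (in Russian). \emph{Problemy Kibernetiki} 38:5--108, 1981.

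\bibitem{LeB02} J.-M. Le Bars. The 0-1 law fails for frame satisfiability
of propositional modal logic. In \emph{Proceedings of LICS}, 2002.

\bibitem{MW55} L.~Moser and M.~Wyman. An asymptotic formula for the Bell
numbers. \emph{Transactions of the Royal Society of Canada, Section III}
49:49--54, 1955.

\bibitem{Pit00} B.~Pittel. Where the typical set partitions meet and join.
\emph{Electronic Journal of Combinatorics} 7, R5, 2000.

\bibitem{SS88} S.~Shelah and J.~Spencer. Zero-one laws for sparse random
graphs. \emph{Journal of the AMS} 1:97--115, 1988.

\bibitem{Sta83} A.~J. Stam. Generation of a random partition of a finite
set by an urn model. \emph{Journal of Combinatorial Theory, Series A}
35:231--240, 1983.

\end{thebibliography}

\appendix

\section{Examples}

\begin{example}
For each agent $a$, let $\vp_a$ be a propositional formula that is false
under a fraction $\varepsilon_a$ of the valuations. Then
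$\mu(\bigwedge_a\Dk{a}\vp_a)=1$ iff $\bigwedge_a\vp_a$ is satisfiable and
$\sum_a\varepsilon_a\le1$. Indeed, every valuation falsifying $\vp_a$ must
be thin at the $a$-cell of a satisfying state, and a one-state
configuration needs no other marks. Thus almost every model has a state at
which two given agents both know $p$. Almost no model has a state at which
three agents know $p$.
\end{example}

\begin{example}
The formula $p\wedge\neg\Dk{ab}p$ holds at one of two twins that disagree
on $p$, so it has $\mu=1$. The twins use up the whole budget, and
therefore $p\wedge\neg\Dk{ab}p\wedge\Dk{a}q$ has $\mu=0$. The formula
$\Ck{ab}p\wedge\Ck{bc}p\wedge\neg\Ck{ac}p$, shown to be satisfiable in the
Appendix of~\cite{GS09}, also has $\mu=0$, since $(\Ck{ab}p)^\flat=\bot$.
\end{example}

\begin{example}
The formula $\Dk{ab}p$ holds at every $p$-state of the free model, so
$\mu(\Dk{ab}p)=1$ for all $k\ge2$. In pseudo-models its probability
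depends on the number of agents that it does not mention. By
Lemmas~\ref{lm:large} and~\ref{lm:small},
\[
\mu^*(\Dk{ab}p)=
\begin{cases}
1&\text{if }k\le4,\\
1/2&\text{if }k=5,\\
0&\text{if }k\ge6.
\end{cases}
\]
\end{example}

\end{document}
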